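# HOEFFDING'S PROJECTIONS DECIDE THE WEAK CONVERGENCE OF U-PROCESSES OVER A MOMENT CLASS

Claude

*Autonomous unpublished manuscript*

A U-process indexed by a countable class of kernels is considered under all laws for which a given function $w\ge1$ is integrable. The kernels are assumed only to be bounded by a common multiple of $w(x_1)\cdots w(x_m)$. The process obeys the central limit theorem under every such law if and only if its linear projection does, and an equivalent condition is given in terms of the one-variable sections of the class. More generally, if one normalized term of Hoeffding's expansion converges under all these laws, then all later terms are negligible. As applications, the unimodal weights for which an empirical distribution function of U-statistic structure converges under all these laws are determined, and a central limit theorem is obtained for GL-statistics whose kernels may have infinite variance.

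*Key words and phrases.* Weak convergence, U-processes, Hoeffding decomposition, universal Donsker classes, sup-norm metrics, GL-statistics.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent observations from a law $P$ on a measurable space $S$. For a function $g$ of $k$ arguments, write $U_n(g)$ for the average of $g(X_{i_1},\dots,X_{i_k})$ over all $k$-tuples of distinct indices not exceeding $n$. Symmetrizing $g$ leaves $U_n(g)$ unchanged. For a symmetric kernel $f$ on $S^m$, let $\mu^sf$ be the result of integrating $s$ of its arguments with respect to $\mu$, and put

$$\pi_kf(x_1,\dots,x_k)=\{(\delta_{x_1}-P)\times\cdots\times(\delta_{x_k}-P)\times P^{m-k}\}f .$$

Hoeffding's (1961) expansion is

$$U_n(f)-P^mf=\sum_{k=1}^m\binom mk U_n(\pi_kf).\tag{1}$$

When $f$ ranges over a class $\mathcal F$, the left side is called a *U-process*, and the term $k=1$ is its *linear projection*.

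The basic example is $f=1\{h\le t\}$, for which $U_n(f)=H_n(t)$ is the empirical distribution function of the dependent variables $h(X_{i_1},\dots,X_{i_m})$. Silverman (1983) proved weak convergence of this process in weighted metrics by writing $H_n$ as an average of empirical distribution functions of independent variables. He pointed out that no condition valid for all kernels can improve on the independent case, and he raised the question of weights in the degenerate case. Schneemeier (1993) enlarged the class of weights. For general classes, Nolan and Pollard (1988) and Arcones and Giné (1993) gave sufficient conditions in terms of the entropy of $\mathcal F$ as a class of functions on $S^m$. Much of the work in such theorems goes into showing that the terms with $k\ge2$ are negligible. For a single law $P$, this does not follow from convergence of the linear projection.

The purpose of this paper is to show that it does follow when convergence is required for all laws, or for all laws satisfying a moment condition. Fix a measurable $w:S\to[1,\infty)$, and let $\mathcal P(w)$ be the set of laws with $Pw<\infty$. Write $W(x)=w(x_1)\cdots w(x_k)$ for a vector $x$ of any length. Our standing assumption is that $\mathcal F$ is a countable class of symmetric measurable kernels and that, for some constant $A$,

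$$|f|\le AW\qquad(f\in\mathcal F).\tag{2}$$

For $w=1$ this means a uniformly bounded class and all laws. Section 2 gives necessary and sufficient conditions for convergence throughout $\mathcal P(w)$, at every order of (1). At the first order, they reduce the central limit problem for U-processes to that for ordinary empirical processes on $S$. No entropy condition is assumed. Section 3 returns to $H_n$ and to the GL-statistics of Serfling (1984).

The closest earlier results known to me concern laws of large numbers. Livni and Mansour (2019) showed that uniform estimation over a class of hypergraphs is governed by the Vapnik–Chervonenkis (VC) dimensions of its one-variable sections; see also Coregliano and Malliaris (2024) and Holzman, Moran and Shlimovich (2026). For $m=1$, Gaussian bounds that are uniform over finitely supported laws appear in Dudley (1987) and Giné and Zinn (1991). Our use of category and polarization is modelled on the classical uniform boundedness principle for polynomials.

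Some conventions and standard facts will be needed. For $y$ in $\ell^\infty(\mathcal F)$ write $\|y\|=\sup_f|y(f)|$; inside a norm, $f$ is always the running index. For a finite partition $\mathcal A$ of $\mathcal F$, let $\|y\|_{\mathcal A}$ be the supremum of $|y(f)-y(f')|$ over pairs in a common cell. A sequence $Y_n$ is said to *converge* if it converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. By Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996), this holds if and only if the finite dimensional distributions converge and, for each $\varepsilon>0$, some $\mathcal A$ has $\limsup\Pr(\|Y_n\|_{\mathcal A}>\varepsilon)<\varepsilon$.

Call $Y_n$ *equicontinuous in mean* if

$$\inf_{\mathcal A}\limsup_n E\|Y_n\|_{\mathcal A}=0 .$$

This property implies the partition condition, and follows from it when $\|Y_n\|$ is uniformly integrable. It is preserved by finite linear combinations, since partitions have common refinements. Two further facts will be used.

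**(F1)** For finitely many symmetric $g$ on $S^r$ with $\pi_rg\in L^2(P^r)$, the variables $n^{r/2}U_n(\pi_rg)$ converge jointly to multiple Wiener integrals of order $r$ (Rubin and Vitale, 1980). If $P$ has finite support, the limits are polynomials of degree at most $r$ in finitely many normal variables.

**(F2)** If $T$ is a polynomial of degree at most $m$ in finitely many normal variables, with coefficients in a seminormed space, then $E\|T\|^2\le\kappa(E\|T\|)^2$, where $\kappa$ depends only on $m$ (de la Peña and Giné, 1999, Section 3.2).

## 2. The main result.

Fix $r$ with $1\le r\le m$, and define

$$V_n(f)=n^{r/2}U_n(\pi_rf).$$

For $z$ in $S^{m-r}$, let $f_z=f(\cdot,z)$ be the section of $f$, a symmetric function on $S^r$.

For a nonzero measure $\mu$ of finite support, let $B_\mu$ be the Brownian bridge

$$B_\mu=\sum_x\mu\{x\}^{1/2}\xi_x\{\delta_x-\mu/\mu(S)\},$$

where the $\xi_x$ are independent standard normal variables. Thus $E(B_\mu\varphi)^2=\min_c\int(\varphi-c)^2d\mu$. Superscripts will denote independent copies.

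**THEOREM A.** *Let $\mathcal F$ be a countable class of symmetric measurable kernels satisfying* (2). *The following are equivalent.*

(i) *$V_n$ converges for every $P$ in $\mathcal P(w)$.*

(ii) *The process $n^{r/2}U_n(\pi_rf_z)$ converges for every $z$ in $S^{m-r}$ and every $P$ in $\mathcal P(w)$, and there is a constant $K$ such that, for all $z$ and all finitely supported laws $Q$,*

$$E\|(B_Q^1\times\cdots\times B_Q^r)f_z\|\le K\,W(z)\,(Qw)^{r/2}.\tag{3}$$

*When these conditions hold, every $P$ in $\mathcal P(w)$ satisfies*

$$E\|U_n(\pi_kf)\|=o(n^{-r/2})\qquad(r<k\le m).\tag{4}$$

*For $r=1$, they are also equivalent to*

(iii) *$n^{1/2}\{U_n(f)-P^mf\}$ converges for every $P$ in $\mathcal P(w)$,*

*and the limit is then Gaussian with mean zero and covariance $m^2P(\pi_1f\,\pi_1f')$.*

For $r=1$ and $w=1$, condition (ii) says that the one-variable sections are universal Donsker classes whose Brownian bridges have a common bound. The following special case is immediate.

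**COROLLARY 1.** *The U-process indexed by a countable class of symmetric measurable subsets of $S^m$ obeys the central limit theorem for every $P$ if and only if the VC dimensions of its classes of one-variable sections are bounded uniformly in $z$.*

Indeed, bounded VC dimension gives (ii) by the central limit theorem and entropy bound of Dudley (1978). Conversely, if $Q$ is uniform on a shattered set of $d\ge2$ points, the left side of (3) is at least a constant multiple of $d^{1/2}$.

For kernels that are not symmetric, it suffices to check (ii) for the sections in each coordinate. For example, the rational convex polytopes in $\mathbb R^m$ have intervals as sections, so their U-process converges for every law on $\mathbb R$. For $m\ge3$ this class is not Donsker for the uniform law on the cube (Dudley, 1979), and comparison with independent $m$-tuples cannot give the result.

The theorem is false if $\mathcal P(w)$ is replaced by a single law, or even by all laws with bounded densities. Take $S=[0,1]$ and $m=2$. Consider the symmetric sets which, for some $k$, are unions of at most $k$ disjoint rational squares of side at most $1/k$. If $P$ has density at most $M$, the functions $\pi_1f$ have total variation at most $2M$, so the linear projection converges. But arbitrarily small squares can cover all the points $(X_i,X_j)$, so $\|U_n(f)-P^2f\|=1$ almost surely.

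**PROOF OF THEOREM A.** Throughout, $C$ denotes a constant depending only on $m$, and $\|\cdot\|_*$ stands for $\|\cdot\|$ or any $\|\cdot\|_{\mathcal A}$. Let $P_N^1,\dots,P_N^m$ be the empirical measures of independent samples of size $N$ from $P$. For $g$ on $S^k$, put

$$\Delta^a=N^{1/2}(P^a_N-P),\qquad D_Ng=(\Delta^1\times\cdots\times\Delta^k)g .$$

We begin with three elementary tools. In the first two, $g=g_f$ is a family of symmetric functions on $S^k$, indexed by $\mathcal F$ and bounded by a common multiple of $W$.

First, let $N=[n/k]$. Each permutation $\alpha$ of $\{1,\dots,n\}$ determines $k$ disjoint blocks of $N$ observations, and hence a copy $D_N^\alpha$ of $D_N$. Averaging over $\alpha$ gives

$$U_n(\pi_kg)=(n!)^{-1}\sum_\alpha N^{-k/2}D_N^\alpha g .\tag{5}$$

This is the averaging device used by Silverman, with the number of blocks and their size interchanged. It yields the right half of

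$$C^{-1}E\|D_Ng\|_*\le n^{k/2}E\|U_n(\pi_kg)\|_*\le C\,E\|D_Ng\|_* .\tag{6}$$

For the left half we use inclusion and exclusion, in the manner of Giné and Zinn (1994). Let $\Sigma(I)$ be the sum of $\pi_kg(X_{i_1},\dots,X_{i_k})$ over distinct indices in $I$. It is the conditional expectation of $\Sigma(\{1,\dots,n\})$ given the $X_i$ with $i\in I$, so $E\|\Sigma(I)\|_*\le n^kE\|U_n(\pi_kg)\|_*$. For disjoint blocks $I_1,\dots,I_k$ of size $N$, the sum

$$\sum_{T\subset\{1,\dots,k\}}(-1)^{k-|T|}\,\Sigma\Big(\bigcup_{a\in T}I_a\Big)$$

retains only the tuples that meet every block. It is therefore a copy of $k!\,N^{k/2}D_Ng$, and (6) follows.

Second, suppose that $P,P'\in\mathcal P(w)$ and $P'\ge P/m$. Using a prime for quantities formed under $P'$, we claim that

$$E\|D_Ng\|_*\le C\,E\|D'_{4mN}\,g\|_* .\tag{7}$$

By conditioning on the other factors, it is enough to treat one factor at a time, so take $k=1$. Write $P'=P/m+(1-1/m)P''$, and generate each of the $4mN$ observations by first choosing a label for its component. Subtracting from $\sum_i\{g(X_i')-P'g\}$ its conditional expectation given the labels at most doubles its expected seminorm. Given the labels, what remains is a sum of independent centred terms. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $N$ terms $g(X'_i)-Pg$ with $X'_i$ drawn from $P$. Jensen's inequality allows all the other terms to be discarded, which proves (7).

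Third, put $s=m-r$. The symmetry of $f$ gives the polarization identity

$$\sum_{T\subset\{1,\dots,s\}}(-1)^{s-|T|}\Big(\mu+\sum_{a\in T}\lambda_a\Big)^sf=s!\,(\lambda_1\times\cdots\times\lambda_s)f .\tag{8}$$

We turn to the implications. Proposition 1 below shows that (3) follows from (i), and also from (iii). We may therefore assume (3) from now on. Proposition 2 then gives, for every $P$ in $\mathcal P(w)$,

$$E\|D_Nf_z\|^2\le CK^2W(z)^2(Pw)^r .\tag{9}$$

By Minkowski's inequality, $\|D_NP^sf\|$ is bounded in $L^2$ as well. Taking $N=1$ shows that every $\pi_rf_z$ and every $\pi_rf$ is square integrable. By (F1), the finite dimensional distributions in (i) and (ii) converge, and by (5) the norms of these processes are uniformly integrable. In view of (6), the process in (i) converges exactly when $D_NP^sf$ is equicontinuous in mean, and the process in (ii) converges exactly when $D_Nf_z$ is equicontinuous in mean.

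Assume (i), and fix $P$ and $z$. For $T\subset\{1,\dots,s\}$, put

$$\mu_T=P+\sum_{a\in T}\delta_{z_a}.$$

The law $P'=\mu_T/(1+|T|)$ belongs to $\mathcal P(w)$ and is at least $P/m$. Condition (i) at $P'$, together with (7), shows that $D_N\mu_T^sf$ is equicontinuous in mean under $P$. By (8), $D_Nf_z$ is a finite linear combination of these processes. This proves (ii).

Conversely, (ii) and (9) supply the hypotheses of Proposition 3 below, whose conclusions give (i) and (4). For $r=1$, the expansion (1) then gives (iii) with the stated limit.

Finally, let $r=1$ and assume (iii). We first show that $n^{1/2}\|U_n(f)-P^mf\|$ is uniformly integrable. Apply (5) to each term of (1), and expand the factors $P_N^a-P$ with $a\ge2$. This bounds the norm by $C$ times an average of variables distributed as

$$\int\|\Delta^1f_z\|\,\nu(dz).\tag{10}$$

Here $N=[n/k]$ for some $k\le m$, and $\nu$ is a product whose $a$th factor, for $2\le a\le m$, is either $P$ or $P_N^a$. The variable (10) is a conditional expectation of $Y=\|\Delta^1f_Z\|$, where $Z$ has law $P^{m-1}$ and is independent of $\Delta^1$. By (9), for a constant $c$ not depending on $N$,

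$$E(Y;\,Y>t)\le E\min\{cW(Z),\,c^2W(Z)^2/t\}\to0\qquad(t\to\infty).$$

Uniform integrability follows, so the process in (iii) is equicontinuous in mean.

Now replace each $X_i$, independently with probability $1-t$, by a fresh observation. Given the original sample, the new value of $U_n(f)-P^mf$ has conditional expectation $\sum_kt^k\binom mkU_n(\pi_kf)$. The expected seminorm of this polynomial is thus at most $E\|U_n(f)-P^mf\|_*$ for $0\le t\le1$. Its linear coefficient is a fixed linear combination of its values at $t=1/m,2/m,\dots,1$. This familiar argument (compare Kwapień, 1987) gives

$$E\|U_n(\pi_1f)\|_*\le C\,E\|U_n(f)-P^mf\|_* .\tag{11}$$

Hence $V_n$ is equicontinuous in mean, and (i) holds. □

We now prove the three propositions. The first two use the following comparison. Suppose that $B$ and $B'$ are centred Gaussian signed measures on a finite set, with $E(B\varphi)^2\le E(B'\varphi)^2$ for all $\varphi$. Then $B'$ is distributed as $B$ plus an independent centred term. By Jensen's inequality, replacing a factor $B$ by $B'$ in a product of independent random measures cannot decrease the expected norm. In particular this applies to $B_\mu$ and $B_{\mu'}$ when $\mu\le\mu'$. Note also that $B_{c\mu}$ is distributed as $c^{1/2}B_\mu$.

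**PROPOSITION 1.** *Suppose that $\|V_n\|$ is bounded in probability for every discrete $P$ in $\mathcal P(w)$. Then* (3) *holds for some $K$. For $r=1$, the same is true with $n^{1/2}\{U_n(f)-P^mf\}$ in place of $V_n$.*

**PROOF.** Let $Y_n$ be the process in the hypothesis. If (3) fails for every $K$, then it already does so for points $z$ and laws $Q$ formed from some countable set $S_0\subset S$. Let $\mathcal P_0$ be the set of probability vectors $(p_x)$ on $S_0$ with $\sum p_xw(x)<\infty$, metrized by $\sum|p_x-p'_x|w(x)$. This space is complete, and the finitely supported laws are dense in it. With $\kappa$ as in (F2), define

$$F_M=\{P\in\mathcal P_0:\ \Pr{}_P(\|Y_n\|>M)\le1/(8\kappa)\text{ for all }n\ge m\}.$$

For a fixed sample, $\|Y_n\|$ is a continuous function of $P$, by (2). The probability above is therefore a sum of non-negative lower semicontinuous functions of $P$, so $F_M$ is closed. By hypothesis the sets $F_1,F_2,\dots$ cover $\mathcal P_0$. Baire's theorem shows that some $F_M$ contains a ball, whose centre $P_0$ may be taken to have finite support.

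For a measure $\mu$ of finite support, put

$$\Gamma(\mu)=E\|(B^1_\mu\times\cdots\times B^r_\mu\times\mu^s)f\| .$$

The next lemma turns the bound in probability into a bound on $\Gamma$.

**LEMMA 1.** *If $P\in F_M$ has finite support, then $\Gamma(P)\le CM$.*

**PROOF.** Under $P$, all the processes concerned take values in a fixed finite dimensional subspace of $\ell^\infty(\mathcal F)$. By (F1), $V_n$ converges in law to a Gaussian polynomial $T$. Its second moments are bounded, so $E\|V_n\|\to E\|T\|$.

The limit of $Y_n$ is $T$ under the first hypothesis and $mT$ under the second. In either case $\Pr(\|T\|>M)\le1/(8\kappa)$. If $E\|T\|>0$, then (F2) and the Paley–Zygmund inequality give

$$\Pr(\|T\|>\tfrac12E\|T\|)\ge1/(4\kappa).$$

Hence $E\|T\|\le2M$, and (6) gives $\limsup E\|D_NP^sf\|\le CM$. Since $(\Delta^1,\dots,\Delta^r)$ converges in law to $(B_P^1,\dots,B_P^r)$, Fatou's lemma completes the proof. □

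Let $\nu$ be a finitely supported measure on $S_0$ with $\nu w\le\theta$. The law proportional to $P_0+\nu$ is within $\theta(1+P_0w)$ of $P_0$, so it lies in $F_M$ for a suitable fixed $\theta$ in $(0,1]$. Since $\Gamma$ is homogeneous of degree $m-r/2$ and $P_0+\nu$ has mass at most 2, Lemma 1 gives

$$\Gamma(P_0+\nu)\le CM.\tag{12}$$

Take any $z$ in $S_0^s$ and any finitely supported law $Q$ on $S_0$. With $\tau=\theta/m$, put

$$Q'=\frac{\tau Q}{Qw},\qquad\lambda_a=\frac{\tau\delta_{z_a}}{w(z_a)},\qquad\mu_T=P_0+Q'+\sum_{a\in T}\lambda_a .$$

Each $\mu_T$ satisfies (12) and dominates $Q'$. By the Gaussian comparison,

$$E\|(B^1_{Q'}\times\cdots\times B^r_{Q'}\times\mu_T^s)f\|\le CM.$$

Summing over $T$ as in (8), we obtain

$$\Big(\frac{\tau}{Qw}\Big)^{r/2}\frac{\tau^s}{W(z)}\,E\|(B_Q^1\times\cdots\times B_Q^r)f_z\|\le CM .$$

Neither $\tau$ nor $M$ depends on $z$ or $Q$. This contradicts the choice of $S_0$ and proves Proposition 1. □

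The second proposition passes from Gaussian to empirical measures.

**PROPOSITION 2.** *Condition* (3) *implies* (9) *for every $P$ in $\mathcal P(w)$, every $z$ and every $N$.*

**PROOF.** By homogeneity, (3) holds for finitely supported measures of any mass. Given such measures $\mu_1,\dots,\mu_r$, compare each $\mu_a/(\mu_aw)$ with $\sum_b\mu_b/(\mu_bw)$. Using (3) and then (F2), we get

$$E\|(B^1_{\mu_1}\times\cdots\times B^r_{\mu_r})f_z\|^2\le CK^2W(z)^2\prod_a\mu_aw .\tag{13}$$

Let $X_i^a$ be the observations making up $P_N^a$, and let $\tilde X^a_i$ be independent copies. For each $a$ in turn, replace $\Delta^a$ by

$$G^a=N^{-1/2}\sum_{i=1}^N\xi^a_i\,(\delta_{X_i^a}-\delta_{\tilde X_i^a}),$$

where the $\xi_i^a$ are independent standard normal variables. The usual symmetrization, followed by Jensen's inequality in the $|\xi_i^a|$, gives

$$E\|D_Nf_z\|^2\le(\pi/2)^rE\|(G^1\times\cdots\times G^r)f_z\|^2 .$$

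Put $\mu_a=N^{-1}\sum_i(\delta_{X_i^a}+\delta_{\tilde X_i^a})$. Given the observations, $G^a$ is Gaussian, and the variance of $G^a\varphi$ is

$$N^{-1}\sum_i\{\varphi(X_i^a)-\varphi(\tilde X_i^a)\}^2\le2\min_c\int(\varphi-c)^2d\mu_a .$$

Now apply the Gaussian comparison and (13) conditionally. The variables $\mu_aw$ are independent with mean $2Pw$, so (9) follows. □

The third proposition concerns a single law. It is here that the later terms of (1) are shown to be negligible.

**PROPOSITION 3.** *Fix $P$ in $\mathcal P(w)$. Suppose that, for $P^s$-almost every $z$, each $\pi_rf_z$ is square integrable and $D_Nf_z$ is equicontinuous in mean. Suppose also that $M(z)=\sup_NE\|D_Nf_z\|$ is $P^s$-integrable. Then $D_NP^sf$ is equicontinuous in mean, and* (4) *holds.*

**PROOF.** Since $\mathcal F$ is countable, there are increasingly fine finite measurable partitions $\Pi_1,\Pi_2,\dots$ of $S$ such that every $f$ is measurable for the product of the $\sigma$-field they generate. For one such partition $\Pi$, ignoring null cells, put

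$$\Delta^a_\Pi=\sum_{I\in\Pi}\Delta^a(I)\,P(\cdot\mid I),\qquad D_N^\Pi=\Delta^1_\Pi\times\cdots\times\Delta^r_\Pi .$$

These are the conditional expectations of $\Delta^a$ and $D_N$ given the cells in which the observations fall. Hence

$$e_N(\Pi,z)\equiv E\|(D_N-D_N^\Pi)f_z\|\le2M(z).$$

Let $\mathcal A$ be a finite partition of $\mathcal F$, and choose a representative $f^j$ in each cell. Write $E_\Pi$ for conditional expectation on the product partition $\Pi^r$; it commutes with $\pi_r$. Orthogonality gives $E(D_Ng)^2=P^r(\pi_rg)^2$, and $D_N^\Pi g=D_NE_\Pi g$. Therefore

$$e_N(\Pi,z)\le2E\|D_Nf_z\|_{\mathcal A}+\sum_j\|\pi_rf_z^j-E_\Pi\pi_rf^j_z\|_{L^2(P^r)} .$$

For almost every $z$, the finite sum tends to zero along $\Pi_l$, by martingale convergence, and it does not depend on $N$. Since $\mathcal A$ is arbitrary, $\lim_l\limsup_Ne_N(\Pi_l,z)=0$. The partition $\mathcal A$ may depend on $z$, but it no longer appears in this conclusion. Fatou's lemma and dominated convergence now give

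$$\lim_{l\to\infty}\limsup_{N\to\infty}\int e_N(\Pi_l,z)\,P^s(dz)=0 .\tag{14}$$

The integral in (14) bounds $E\|(D_N-D_N^{\Pi_l})P^sf\|$. For fixed $\Pi$, the process $D_N^\Pi P^sf$ is a finite sum of fixed bounded functions of $f$ multiplied by random variables bounded in $L^2$. Such a process is equicontinuous in mean. By (14), so is $D_NP^sf$.

To prove (4), suppose that $r<m$. Let $y$ range over $S^{s-1}$, so that $f_y=f(\cdot,y)$ has $r+1$ arguments, and put

$$\rho_N=\int E\|\{\Delta^1\times\cdots\times\Delta^r\times(P_N^{r+1}-P)\}f_y\|\,P^{s-1}(dy).$$

For $k>r$, use (5) and bound each factor $P_N^a-P$ with $a>r+1$ by $P^a_N+P$. This gives

$$E\|U_n(\pi_kf)\|\le CN^{-r/2}\rho_N,\qquad N=[n/k].$$

It remains to show that $\rho_N\to0$.

Replacing $\Delta^1,\dots,\Delta^r$ by $\Delta^1_\Pi,\dots,\Delta^r_\Pi$ changes $\rho_N$ by at most $2\int e_N(\Pi,z)P^s(dz)$. The measure $\Delta_\Pi^1$ is independent of the other factors, and the expectation of its variation measure is at most $c_\Pi P$, where $c_\Pi=\max_IP(I)^{-1/2}$. The modified expression is therefore at most

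$$c_\Pi N^{-1/2}\iint E\|(\delta_x\times\Delta_\Pi^2\times\cdots\times\Delta_\Pi^r\times\Delta^{r+1})f_y\|\,P(dx)\,P^{s-1}(dy).$$

The integrand again contains exactly $r$ centred empirical factors. By Jensen's inequality and the symmetry of $f$, it is at most $M(x,y)$. Thus

$$\rho_N\le2\int e_N(\Pi,z)\,P^s(dz)+c_\Pi N^{-1/2}P^sM .$$

Let $N\to\infty$, and then apply (14). □

For $r=1$, Proposition 3 gives a sufficient condition at a single law $P$ in $\mathcal P(w)$. The U-process converges if almost every class of sections is $P$-Donsker and $M(z)$ is integrable. Indeed, Donsker classes are equicontinuous in mean (van der Vaart and Wellner, 1996, Lemma 2.3.11). The ordinary central limit theorem and Fatou's lemma bound the $L^2$ norm of $\pi_1f_z$ by $(\pi/2)^{1/2}M(z)$, so $\pi_1f$ is square integrable.

The same tools give a comparison for each $n$, whether or not the class is Donsker.

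**COROLLARY 2.** *Let $\mathcal F$ be uniformly bounded, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. For $n\ge m$, the quantities*

$$a_n=\sup_PE\|U_n(\pi_1f)\|,\quad b_n=\sup_{P,\,z\in S^{m-1}}E\|(P_n-P)f_z\|,\quad c_n=\sup_PE\|U_n(f)-P^mf\|$$

*agree up to factors depending only on $m$.*

**PROOF.** By (7) and (8), $b_n\le Ca_{4mn}$, and splitting the sample into blocks gives $a_{4mn}\le a_n$. By (11), $a_n\le Cc_n$. The bound leading to (10) gives $c_n\le C\max_{k\le m}b_{[n/k]}$, and $Nb_N\le nb_n$ for $N\le n$ by Jensen's inequality. □

Theorem A gives no rate in (4), and it does not characterize convergence at one fixed law. Both questions are left open here.

## 3. An application to weighted metrics and GL-statistics.

Let $h$ be a measurable real function on $S^m$, not necessarily symmetric. Define $H_n$ as in the introduction, and let $H$ be the distribution function of $h(X_1,\dots,X_m)$. Let $\psi:\mathbb R\to(0,1]$ be continuous, non-decreasing on $(-\infty,0]$ and non-increasing on $[0,\infty)$. A process is said to converge in the $\rho_\psi$ metric if, after division by $\psi$, it has bounded paths and converges weakly in the supremum norm to a tight limit. Consider the condition that, for some constant $K$,

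$$\frac1{\psi(h(x))}\le K\,W(x)\prod_{a\in I}w(x_a)^{-1/2}\quad\text{for all }x\in S^m\text{ and all sets }I\text{ of }r\text{ indices.}\tag{15}$$

**THEOREM B.** *The process $n^{1/2}(H_n-H)$ converges in the $\rho_\psi$ metric for every $P$ in $\mathcal P(w)$ if and only if* (15) *holds with $r=1$.*

*Suppose that* (15) *holds for a general $r$, that $P\in\mathcal P(w)$, and that the projections $\pi_1,\dots,\pi_{r-1}$ of the symmetrized kernel $1\{h\le t\}$ vanish almost everywhere for each $t$. Then $n^{r/2}(H_n-H)$ converges in the $\rho_\psi$ metric to a Gaussian chaos process of order $r$.*

**PROOF.** Let $f_t$ be the symmetrization of $(1\{h\le t\}-1\{t\ge0\})/\psi(t)$. Its U-process is $(H_n-H)/\psi$, and right continuity allows $t$ to be restricted to the rationals.

Assume (15). Then (2) holds, and the sections at $z$ have the envelope $G(x)=KW(z)W(x)^{1/2}$ on $S^r$. They are averages of $m!$ functions, each a multiple of the indicator of a set from one of two chains. Their $L^2$ covering numbers relative to $G$ are therefore polynomially bounded, uniformly in $z$ and in the measure (van der Vaart and Wellner, 1996, Theorem 2.6.7).

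For a class with such covering numbers, $n^{r/2}U_n(\pi_rg)$ converges whenever $P^rG^2<\infty$, and chaining bounds the left side of (3) by $C(Q^rG^2)^{1/2}$ (Arcones and Giné, 1993; de la Peña and Giné, 1999, Chapter 5). Since $Q^rG^2=K^2W(z)^2(Qw)^r$, condition (ii) of Theorem A holds. Both assertions of convergence follow from (1) and (4).

For necessity, we first check that $1/\psi(h)\le AW$ for some $A$. If not, choose points $x^j$ with $h(x^j)\ne0$ and $1/\psi(h(x^j))\ge4^{jm}W(x^j)$. Let $P$ be proportional to

$$\sum_j2^{-j}\sum_{a=1}^m\delta_{x^j_a}/w(x^j_a).$$

Then $P\in\mathcal P(w)$, and $P^m$ gives $x^j$ mass at least $m^{-m}2^{-jm}/W(x^j)$. It follows that $(H(t)-1\{t\ge0\})/\psi(t)$ is unbounded. The corresponding function formed from $H_n$ is bounded, so convergence is impossible.

Thus (2) holds, and Theorem A gives (3) with $r=1$. Fix $x_0$ in $S$ and take $Q=(\delta_{x_0}+\delta_{x_1})/2$. We obtain

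$$|f_t(x_1,z)-f_t(x_0,z)|\le CK\,W(z)\{w(x_0)+w(x_1)\}^{1/2}.$$

Together with (2), this gives $|f_t(x_1,z)|\le K'W(z)w(x_1)^{1/2}$. By symmetry, any coordinate can play the part of $x_1$. Finally, $\sup_t|f_t(x)|\ge1/\{m!\,\psi(h(x))\}$ when $h(x)\ne0$, and (15) is trivial when $h(x)=0$. □

As an example, take $S=[1,\infty)$, $h(x)=\min_ax_a$ and $w(x)=x^\beta$ with $\beta>0$. For $r=1$, condition (15) says exactly that $1/\psi(t)=O(t^{\beta(m-1/2)})$ as $t\to\infty$. If $P$ is a Pareto law with index $\beta'>\beta$, then $1-H(t)=t^{-m\beta'}$. The weight $(1-H)^\gamma$ is therefore admissible for every $0\le\gamma<1-1/(2m)$, whereas the independent case requires $\gamma<1/2$.

Now let

$$T(H_n)=\int_0^1H_n^{-1}(u)J(u)\,du+\sum_{j=1}^da_jH_n^{-1}(p_j),\qquad0<p_j<1,$$

be a GL-statistic.

**THEOREM C.** *Suppose that the following conditions hold:*

(i) *$J$ is bounded and measurable, and is continuous at $H(t)$ for Lebesgue almost every $t$ with $0<H(t)<1$;*

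(ii) *$H$ has a positive derivative at each $t_j=H^{-1}(p_j)$;*

(iii) *for some measurable $w\ge1$ with $Pw<\infty$, and some $\delta>0$ and $K$,*

$$|h(x)|^{1+\delta}\le K\,W(x)/\max_aw(x_a)^{1/2}\qquad(x\in S^m).$$

*Then $n^{1/2}\{T(H_n)-T(H)\}$ converges in distribution to the centred normal variable*

$$-\int_{\{0<H<1\}}J(H(t))Z(t)\,dt-\sum_{j=1}^da_jZ(t_j)/H'(t_j),$$

*where $Z$ is the Gaussian limit of $n^{1/2}(H_n-H)$.*

**PROOF.** Theorem B applies with the integrable weight $\psi(t)=(1+|t|)^{-1-\delta}$. The rest is the standard linearization of Serfling (1980, Chapter 8).

Put $\Lambda(u)=\int_0^uJ$. Since $E|h|<\infty$, the integral part of $T(H_n)-T(H)$ equals $-\int\{\Lambda(H_n)-\Lambda(H)\}\,dt$. Almost surely $H_n=H$ wherever $H$ is 0 or 1. For other $t$, let

$$\eta(t,\varepsilon)=\sup_{0<|u-H(t)|\le\varepsilon}\Big|\frac{\Lambda(u)-\Lambda(H(t))}{u-H(t)}-J(H(t))\Big|,$$

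with $u$ restricted to $[0,1]$. Replacing $\Lambda(H_n)-\Lambda(H)$ by $J(H)(H_n-H)$ causes an error of at most

$$\sup|(H_n-H)/\psi|\int_{\{0<H<1\}}\psi(t)\,\eta(t,\sup|H_n-H|)\,dt .$$

The first factor is $O_p(n^{-1/2})$. The second is $o_p(1)$, by (i) and dominated convergence.

The variance of $Z(t)-Z(t')$ is at most $m^2|H(t)-H(t')|$, so the tight Gaussian process $Z$ is almost surely continuous at each $t_j$. By (ii), the quantile map is Hadamard differentiable at $H$ in such directions, with derivative $-Z(t_j)/H'(t_j)$ (van der Vaart, 1998, Lemma 21.3). The delta method and the continuous mapping theorem complete the proof. □

Silverman's central limit theorem for GL-statistics has an integral condition that forces $h$ to have finite variance. Theorem C complements it. In the Pareto example above, condition (iii) holds whenever the tail index of $h$ exceeds $2m/(2m-1)$, which is less than 2 for every $m\ge2$.
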